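\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ex}{\mathbf{a}^{*}}

\begin{document}

\begin{frontmatter}

\title{Hoeffding type inequalities of exact order for self-normalized martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan and Wang proved Bernstein type inequalities for the self-normalized martingale $S_n/[S]_n$ when the differences are at least $-1$. Under the same assumption, we determine the largest possible value of $\PP(S_n/[S]_n\geq x,\ [S]_n\geq y)$ up to an absolute constant factor, for all $n$, $x$ and $y$. The new bound has a strictly larger exponent, which depends on $n$, and a polynomial factor of the correct order. It is exponentially smaller than the earlier one when $x$ is fixed and $y$ is proportional to $n$. The main tool is a Bentkus type inequality for the squared variation, which is always within a factor $e^2/2$ of the best possible bound. We also give consequences for i.i.d.\ sums and Student's statistic.
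\end{abstract}

\begin{keyword} martingales; self-normalized processes; Hoeffding's inequality; missing factor; extremal problems
\MSC Primary 60G42; 60E15; 60F10
\end{keyword}

\end{frontmatter}

\section{Introduction}

Consider a sum $S_n=\xi_1+\dots+\xi_n$ of independent centered random variables, each at most $1$, and write $v=\mathrm{Var}(S_n)$. Hoeffding \cite{H63} showed that for $0<s<n$,
\begin{equation}\label{hoeff}
\PP(S_n\geq s)\leq\bigg\{\Big(\frac{v}{s+v}\Big)^{s+v}\Big(\frac{n}{n-s}\Big)^{n-s}\bigg\}^{n/(n+v)}.
\end{equation}
This improves on the bounds of Bernstein and Bennett because it uses the number of summands. It still lacks a polynomial factor, as Talagrand \cite{T95} showed. Bentkus \cite{B04} recovered that factor by a comparison with binomial tails. For martingale results in these two directions, see Fan, Grama and Liu \cite{FGL12} and Kuchibhotla \cite{K24}. The normalization in these works is deterministic or predictable.

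Less is known when a martingale is normalized by its squared variation $[S]_n=\sum_{i=1}^n\xi_i^2$. For conditionally symmetric differences, de la Pe\~na \cite{D99} obtained
\begin{equation}\label{pena}
\PP\bigg(\frac{S_n}{[S]_n}\geq x,\ [S]_n\geq y\bigg)\leq e^{-x^2y/2},\qquad x,y>0,
\end{equation}
and Bercu and Touati \cite{BT08} extended this to differences that are heavy on left. Fan and Wang \cite[Theorem 2.1]{FW18} assumed only that $\xi_i\geq-1$. Using a supermartingale from \cite{FGL15}, they proved
\begin{equation}\label{fw1}
\PP\bigg(\frac{S_n}{[S]_n}\geq x,\ [S]_n\geq y\bigg)\leq \exp\big\{-(x-\log(1+x))\,y\big\}
\end{equation}
and, for $A=\{S_n\geq x[S]_n\}$ and every $p>1$,
\begin{equation}\label{fw2}
\PP(A)\leq\Big(\EE\Big[\exp\big\{-(p-1)(x-\log(1+x))[S]_n\big\}\mathbf 1_A\Big]\Big)^{1/p}.
\end{equation}
The framework of Howard et al.\ \cite{HRMS20} makes (\ref{fw1}) uniform in time, with the same exponent. The later inequalities of Bercu and Touati \cite{BT19} and Zhang \cite{Z20} use normalizations that involve conditional moments.

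Our purpose is to find the true order of the left-hand side of (\ref{fw1}) in the worst case. We show that (\ref{fw1}) loses both in the exponent and in a polynomial factor, and we remove both losses. The resulting upper and lower bounds differ by an absolute constant factor for all values of $n,x,y$. We do not claim that the numerical constants are optimal. As a by-product, (\ref{pena}) holds for all martingales with $\xi_i\geq-1$ as soon as $y\geq n$.

Several ingredients come from earlier work. After a change of variables, our exponent is the two-moment divergence that Honda and Takemura \cite[Theorem 4]{HT11} computed for bandit problems. The function $G$ in (\ref{defG}) is Gaffke's statistic \cite{G05}. Vlassis and Thomas \cite{VT26} recently proved that it is a valid $p$-value for independent variables; their theorem is not used here. The passage from truncated second moments to tails, with the constant $e^2/2$, is due to Pinelis \cite{P98} and Bentkus \cite{B04}. We also use Burkholder's method of special functions, and slicing according to the size of the normalizer as in \cite{LS00,FW18}. The main new steps are a one-step inequality for the squared variation (Lemma \ref{step}) and a regularity estimate (Lemma \ref{reg}) that limits the cost of slicing to a constant.

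Section 2 states the results, Section 3 gives two applications, and Section 4 contains the proofs.

\section{Main results}

Fix $n\geq1$. Let $(\xi_i,\mathcal F_i)_{1\leq i\leq n}$ be martingale differences, and put
\[
S_k=\sum_{i=1}^k\xi_i,\qquad [S]_k=\sum_{i=1}^k\xi_i^2,\qquad 0\leq k\leq n.
\]
Square integrability is not required. We write $\mathcal M_n$ for the class of all such martingales, on arbitrary filtered spaces, with $\xi_i\geq-1$ for every $i$.

Since $S_n^2\leq n[S]_n$, the event in (\ref{fw1}) is empty if $x^2y>n$. If $x^2y=n$, it says that every $\xi_i$ equals $1/x$, and its largest probability is $(1+1/x)^{-n}$. We therefore assume $x^2y<n$, and set
\begin{equation}\label{par}
m=\frac{xy}{n},\qquad \lambda=\frac{x(1+m)}{1+x}\in(0,1),\qquad \ell=\frac{(n+xy)^2}{n+2xy+y}.
\end{equation}
The exponent and the polynomial factor are given by
\begin{align*}
H_n(x,y)&=\ell\log(1+m)+(n-\ell)\log(1-\lambda),\\
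\Delta&=\frac{x}{1+x}\sqrt{y\Big(1-\frac{x^2y}{n}\Big)}.
\end{align*}

\begin{theorem}\label{th1}
Let $S\in\mathcal M_n$, and let $x,y>0$ satisfy $x^2y<n$. Then
\begin{align}
\PP\bigg(\frac{S_n}{[S]_n}\geq x,\ [S]_n\geq y\bigg)
&\leq\PP\Big(S_k\geq x\max\{[S]_k,y\}\ \text{for some }k\leq n\Big)\label{events}\\
&\leq\min\Big\{1,\frac{30}{\Delta}\Big\}\,e^{-H_n(x,y)}.\label{main}
\end{align}
The exponent satisfies
\begin{equation}\label{compare}
H_n(x,y)>(x-\log(1+x))\,y,\qquad
H_n(x,y)\geq\frac{x^2y}{2\big(1+\frac{2x}{3}\cdot\frac{n-y}{n+xy}\big)}.
\end{equation}
Moreover, for $0\leq y<n/x^2$ let $\Lambda_y(u)=H_n(x,y)+(u-y)\,\partial_yH_n(x,y)$. Then for $A=\{S_n\geq x[S]_n\}$ and all $p>1$,
\begin{equation}\label{holder}
\PP(A)\leq\Big(\EE\Big[\exp\big\{-(p-1)\Lambda_y([S]_n)\big\}\mathbf 1_A\Big]\Big)^{1/p}.
\end{equation}
\end{theorem}

By (\ref{compare}), the bound (\ref{main}) is always strictly smaller than (\ref{fw1}), and it implies (\ref{pena}) when $y\geq n$. For example, take $x=1/2$ and $y=n$. The exponent in (\ref{fw1}) is then about $0.0945\,n$, while $H_n$ is about $0.1308\,n$ and $\Delta=\sqrt{n/12}$. We also have $\Lambda_0(u)=(x-\log(1+x))u$, so (\ref{fw2}) is the case $y=0$ of (\ref{holder}).

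To obtain the exact order for all parameters, we must take the fractional part of $\ell$ into account. Call $(s,v)$ \emph{admissible} for $n$ if $s\geq0$ and $s^2\leq nv$. For such a pair put
\[
\ell_n(s,v)=\frac{(n+s)^2}{n+2s+v}\in(0,n].
\]
If $\ell_n(s,v)\leq1$, define $\ex_n(s,v)=(s+n-1,-1,\dots,-1)\in\mathbb R^n$. If $L\leq\ell_n(s,v)\leq L+1$ for an integer $1\leq L\leq n-1$, define
\begin{equation}\label{vector}
\ex_n(s,v)=(\underbrace{b,\dots,b}_{L},\,c,\,\underbrace{-1,\dots,-1}_{n-L-1}),
\end{equation}
where $b\geq c\geq-1$ are chosen so that the coordinates have sum $s$ and sum of squares $v$. Explicitly,
\begin{equation}\label{bc}
1+b=\frac{n+s}{L+1}\Bigg(1+\sqrt{\frac{L+1-\ell_n(s,v)}{L\,\ell_n(s,v)}}\Bigg),\qquad 1+c=n+s-L(1+b).
\end{equation}
The definitions agree when $\ell_n(s,v)$ is an integer, so $\ex_n$ is continuous. For $\ba\in[-1,\infty)^n$ let
\[
W(\ba)=\prod_{i=1}^n(1+\lambda a_i),\qquad\text{and put}\quad W_*=W\big(\ex_n(xy,y)\big).
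\]
Denote by $P_n(x,y)$ and $P_n^*(x,y)$ the suprema over $\mathcal M_n$ of the left-hand side and the right-hand side of (\ref{events}).

\begin{theorem}\label{th2}
Let $x,y>0$ satisfy $x^2y<n$. Then
\begin{equation}\label{upper}
P_n(x,y)\leq P_n^*(x,y)\leq\min\Big\{1,\frac{30}{\Delta}\Big\}\frac1{W_*}\leq\frac{31}{(1+\Delta)W_*}.
\end{equation}
If $\ell\geq1$, which holds in particular when $y\leq n^2-n$, then
\begin{equation}\label{lower}
P_n(x,y)\geq\frac{1}{30\,(1+\Delta)W_*}.
\end{equation}
In the remaining case $\ell<1$,
\begin{equation}\label{degenerate}
\frac{(1-e^{-1})\,n}{1+\sqrt{y-n+1}}\leq P_n(x,y)\leq\frac{n}{1+\sqrt{y-n+1}}.
\end{equation}
\end{theorem}

We shall see that for $\ell\geq1$,
\begin{equation}\label{WH}
e^{H_n(x,y)}\leq W_*\leq\frac{1+m}{1-\lambda}\,e^{H_n(x,y)},
\end{equation}
with equality on the left if $\ell$ is an integer. Thus (\ref{main}) itself is optimal up to an absolute constant for integer $\ell$. It also has the exact order in any range where $\ell\geq1$, $x$ and $y/n$ are bounded, and $x^2y/n$ stays away from $1$.

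Both theorems rest on the following comparison. Let $\eta_0,\eta_1,\dots$ be independent exponential variables with mean $1$, and put
\begin{equation}\label{defG}
G(\ba)=\PP\Big(\sum_{i=1}^na_i\eta_i\leq\eta_0\Big).
\end{equation}
Define also
\[
V_n(s,v)=\sup_{S\in\mathcal M_n}\PP\big(S_k\geq s\text{ and }[S]_k\leq v\text{ for some }k\leq n\big).
\]
This vanishes when $s>\sqrt{nv}$.

\begin{theorem}\label{th3}
For all $v>0$ and $0<s\leq\sqrt{nv}$,
\begin{equation}\label{bentkus}
G\big(\ex_n(s,v)\big)\leq V_n(s,v)\leq\frac{e^2}{2}\,G\big(\ex_n(s,v)\big).
\end{equation}
If $\ell_n(s,v)$ is an integer, then
\begin{equation}\label{binom}
G\big(\ex_n(s,v)\big)=\PP\Big(\mathrm{Bin}\Big(n,\frac{n+s}{n+2s+v}\Big)\geq\ell_n(s,v)\Big).
\end{equation}
\end{theorem}

This is a counterpart of Bentkus' inequality \cite[Theorem 1.1]{B04}. It uses the observed squares in place of deterministic bounds on the conditional variances, and the differences may be unbounded from above.

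\section{Applications}

\subsection{Self-normalized sums}

For i.i.d.\ sums, (\ref{fw1}) is applied with $y$ proportional to $n$; see \cite[Theorem 3.1]{FW18}. Since $H_n(x,nu)=nH_1(x,u)$, replacing (\ref{fw1}) by (\ref{main}) reduces the corresponding term by an exponential factor. The next result shows that independence allows no further gain in this exponent.

\begin{theorem}\label{th4}
Let $x,u>0$ satisfy $x^2u<1$. Then
\[
\lim_{n\to\infty}\frac1n\log\,\sup\,\PP\bigg(\frac{S_n}{[S]_n}\geq x,\ [S]_n\geq nu\bigg)=-H_1(x,u),
\]
where the supremum is over all i.i.d.\ centered $\xi_1,\dots,\xi_n$ with $\xi_1\geq-1$.
\end{theorem}

\subsection{Student's statistic}

For $n\geq2$ let $T_n$ be Student's statistic of $\xi_1,\dots,\xi_n$, with $T_n=+\infty$ if these are equal and positive. For $t>0$ put $z=t\sqrt{n/(n+t^2-1)}$. By Efron's identity \cite{E69}, when $[S]_n>0$ we have $T_n\geq t$ if and only if $S_n\geq z\sqrt{[S]_n}$.

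\begin{theorem}\label{th5}
Let $S\in\mathcal M_n$. For all $t,r>0$, $M\geq1$ and every integer $N\geq1$,
\[
\PP\Big(T_n\geq t,\ r\leq\sqrt{[S]_n}\leq rM\Big)\leq\frac{e^2}{2}\,N\,G\Big(\ex_n\big(zrM^{-1/N},r^2\big)\Big).
\]
If $M=N=1$ and $\ell_n(zr,r^2)\geq1$, the bound is attained up to the factor $e^2/2$.
\end{theorem}

\section{Proofs of Theorems}

After the lemmas we prove Theorem \ref{th3}, and then deduce Theorems \ref{th2} and \ref{th1} from it.

\subsection{Preliminary lemmas}

For an admissible pair $(s,v)$ let
\[
\mathcal K_n(s,v)=\Big\{\ba\in[-1,\infty)^n:\ \sum a_i=s,\ \sum a_i^2\leq v\Big\}.
\]
This set is compact and contains $\ex_n(s,v)$. Let $\ba,\ba'\in\mathcal K_n(s,v)$ and $r\in\{2,3\}$. We call $\ba\to\ba'$ a \emph{move of order $r$} if the two vectors agree outside a set $J$ of $r$ indices and, for some $\varepsilon>0$,
\begin{equation}\label{move}
\prod_{i\in J}(1+a_i'z)=\prod_{i\in J}(1+a_iz)-\varepsilon z^r
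\end{equation}
as polynomials in $z$. For $r=3$ we require in addition that $\sum a_i^2=v$. The first lemma follows from a standard variational argument.

\begin{lemma}\label{red}
(i) If a continuous symmetric function on $\mathcal K_n(s,v)$ is not decreased by any move, then it attains its maximum at $\ex_n(s,v)$. In particular, $W$ attains its minimum there.

(ii) If $\ba\in\mathcal K_n(s,v)$ and $\sum a_i^2=v$, then $\max_ia_i$ is at least the largest coordinate of $\ex_n(s,v)$.
\end{lemma}

\noindent\emph{Proof.} (i) Among the maximizers, keep those with the largest $\sum a_i^2$, and among these choose $\ba$ with the smallest $\sum a_i^3$. A move of order 2 increases $\sum a_i^2$. A move of order 3 preserves it and decreases $\sum a_i^3$. Hence no move starts from $\ba$.

If only one coordinate exceeds $-1$, then $\ba$ is a permutation of $(s+n-1,-1,\dots,-1)$. The condition $\sum a_i^2\leq v$ then reads $\ell_n(s,v)\leq1$, and we are done.

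Otherwise $\sum a_i^2=v$, for if not we could push two coordinates slightly apart. Suppose three coordinates satisfy $a_i>a_j\geq a_k>-1$. For small $\varepsilon>0$ the polynomial $(z-a_i)(z-a_j)(z-a_k)+\varepsilon$ has three real roots larger than $-1$. These define a move of order 3, which is impossible. So $\ba$ is a permutation of a vector of the form (\ref{vector}) with $-1<c\leq b$. Solving the two moment equations gives $L\leq\ell_n(s,v)\leq L+1$ and (\ref{bc}).

The statement about $W$ follows by taking $z=\lambda$ in (\ref{move}).

(ii) If the claim failed, then $\ex_n(s,v)$ would majorize $\ba$ without being a permutation of it. Strict convexity of the square would give $\sum a_i^2<v$. \hfill$\Box$

\medskip
Suppose $(s,v)$ depends smoothly on a parameter and $L<\ell_n(s,v)<L+1$ with $L\geq1$. Then $b$ and $c$ are smooth, and their derivatives satisfy $L\dot b+\dot c=\dot s$ and $Lb\dot b+c\dot c=\dot v/2$. Therefore
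\begin{equation}\label{der}
L\dot b\,(1+cz)+\dot c\,(1+bz)=\dot s+\big((b+c)\dot s-\dot v/2\big)z .
\end{equation}

We next work with smooth functions on $\mathbb R$ whose derivatives of all orders grow at most polynomially. Let $D$ denote differentiation, and put
\[
K_af(z)=\EE f(z-a\eta_0),\qquad K_{\ba}=\prod_iK_{a_i}.
\]
All these operators commute, and each $K_a$ preserves positivity. Integration by parts gives $(1+aD)K_a=I$, and hence $\partial_aK_a=-DK_a^2$.

Fix $f$ with $f,f',f'',f'''\geq0$, and set $h=K_{-1}f$. For every vector $\ba$, of any length,
\begin{align}
(1+\xi D)D^rK_{\ba}h&\geq0\qquad\text{if }\xi\geq-1\text{ and }r\in\{0,1,2\},\label{pos1}\\
(1+\xi D)D^3K_{\ba}h&\geq0\qquad\text{if }-1\leq\xi\leq\max_ia_i.\label{pos2}
\end{align}
Indeed, the function in (\ref{pos1}) equals $D^rK_{\ba}f+(1+\xi)D^{r+1}K_{\ba}h$. The function in (\ref{pos2}) is affine in $\xi$. At each of the two endpoints, $1+\xi D$ cancels one of the operators and leaves an average of $f'''$.

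For $n=0$ we call $(s,v)$ admissible if $s=0\leq v$. The vector $\ex_0(s,v)$ is then empty and its operator is $I$.

\begin{lemma}\label{step}
Let $n\geq1$ and $\xi\geq-1$. If $(s,v)$ is admissible for $n$ and $(s',v')=(s-\xi,v-\xi^2)$ is admissible for $n-1$, then
\[
K_{\ex_{n-1}(s',v')}h(0)\leq(1+\xi D)K_{\ex_n(s,v)}h(0).
\]
\end{lemma}

\noindent\emph{Proof.} \emph{Case 1: $\xi$ is at most the largest coordinate of $\ex_n(s,v)$.} Put $\Psi(\ba)=(1+\xi D)K_{\ba}h(0)$ on $\mathcal K_n(s,v)$. For a move of order $r$, identity (\ref{move}) with $z=D$ gives
\[
K_{\ba'}-K_{\ba}=\varepsilon D^rK_{\ba}\prod_{i\in J}K_{a_i'}.
\]
If $r=2$, then $\Psi(\ba')\geq\Psi(\ba)$ by (\ref{pos1}). If $r=3$, then $\xi\leq\max_ia_i$ by Lemma \ref{red}(ii), and (\ref{pos2}) gives the same conclusion. By Lemma \ref{red}(i), $\Psi$ is largest at $\ex_n(s,v)$. The vector $(\xi,\ex_{n-1}(s',v'))$ lies in $\mathcal K_n(s,v)$, and the value of $\Psi$ at this vector is $K_{\ex_{n-1}(s',v')}h(0)$. This proves the claim.

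\emph{Case 2: $\xi$ exceeds that coordinate.} Then $\xi>0$ and $n\geq2$. For $0\leq t\leq\xi$ the pair $(s'+t,v'+t^2)$ is admissible for $n$. Let $\ba(t)=\ex_n(s'+t,v'+t^2)$, let $b(t)\geq0$ be its largest coordinate, and put
\[
\Theta(t)=(1+tD)K_{\ba(t)}h(0),\qquad t_0=\max\{t\in[0,\xi]:t\leq b(t)\}.
\]
By Case 1, $\Theta(t_0)\geq K_{\ex_{n-1}(s',v')}h(0)$. It remains to show that the continuous function $\Theta$ is nondecreasing on $[t_0,\xi]$.

For $t>t_0$ we have $\ell_n(s'+t,v'+t^2)>1$, since otherwise $b(t)=s'+t+n-1\geq t$. This quantity is a nonconstant rational function of $t$ bounded by $n$, so it is an integer at only finitely many points. Away from them, (\ref{der}) with $\dot s=1$ and $\dot v=2t$ gives
\[
\frac{d}{dt}K_{\ba(t)}=-DK_{\ba(t)}\big(L\dot bK_b+\dot cK_c\big)=-DK_{\ba(t)}K_bK_c\big(1+(b+c-t)D\big).
\]
Consequently
\begin{align*}
\Theta'(t)&=DK_{\ba(t)}K_bK_c\Big[(1+bD)(1+cD)-(1+tD)\big(1+(b+c-t)D\big)\Big]h(0)\\
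&=(t-b)(t-c)\,D^3K_{\ba(t)}K_bK_ch(0).
\end{align*}
This is nonnegative because $t>b\geq c$. \hfill$\Box$

\medskip
The lower bounds come from the following construction.

\begin{lemma}\label{race}
For every $\ba\in[-1,\infty)^n$ there is $S\in\mathcal M_n$ such that
\[
\PP\Big(S_n\geq\sum a_i,\ [S]_n=\sum a_i^2\Big)\geq G(\ba).
\]
\end{lemma}

\noindent\emph{Proof.} Place the positive coordinates in one queue. Place the negative coordinates in a second queue, followed by one extra entry $-1$. While both queues are nonempty, with first entries $u$ and $-w$, let the next difference be $u$ with probability $w/(u+w)$ and $-w$ otherwise. Remove the entry that occurred. These steps are centered, and there are at most $n$ of them.

If the second queue empties first, let the remaining differences be $0$. If the first queue empties first, then every unused coordinate $a_i$ lies in $[-1,0]$, and for each of them we make one symmetric step $\pm a_i$. In this case there are exactly $n$ steps, $[S]_n=\sum a_i^2$ and $S_n\geq\sum a_i$.

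To find the probability of the latter case, serve both queues simultaneously, with service time $|a_i|\eta_i$ for $a_i$ and $\eta_0$ for the extra entry. By lack of memory, the order of departures has the law described above. The first queue empties first with probability $G(\ba)$. \hfill$\Box$

\medskip
A nonzero linear combination of the $\eta_i$ has a log-concave density, and hence a log-concave tail function. We use three known facts about a variable $Y$ with log-concave density $g$ and variance $\sigma^2$:
\begin{equation}\label{lc}
g\leq\frac1\sigma,\qquad \PP(Y\geq\EE Y)\geq\frac1e,\qquad g(t)\geq\frac{\min\{\PP(Y\leq t),\PP(Y\geq t)\}}{\sqrt3\,\sigma}.
\end{equation}
See \cite[Lemmas 5.4 and 5.5]{LV07} for the first two and \cite[Proposition 4.1]{Bo99} for the third. For a nonzero $\ba\in[-1,\infty)^n$ put
\[
Y_{\ba}=\sum_{i=1}^n\frac{\lambda(1-\lambda)a_i}{1+\lambda a_i}\,\eta_i,\qquad\sigma^2(\ba)=\mathrm{Var}(Y_{\ba}),
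\]
and let $\omega(t)=\min\{e^{t/(1-\lambda)},e^{-t/\lambda}\}$.

\begin{lemma}\label{tilt}
We have $G(\ba)W(\ba)=\EE\,\omega(Y_{\ba})\leq\min\{1,1/\sigma(\ba)\}$.
\end{lemma}

\noindent\emph{Proof.} Write $G(\ba)=\EE\min\{1,\exp(-\sum a_i\eta_i)\}$ as an integral, and replace each variable $\eta_i$ by $\eta_i/(1+\lambda a_i)$. This gives the identity. The inequality follows from $\omega\leq1$, $\int\omega=1$ and (\ref{lc}). \hfill$\Box$

\medskip
With the notation (\ref{par}), let $\bar b=(1+x)y/(n+xy)$. Direct calculation gives
\begin{equation}\label{id}
\begin{gathered}
\ell(1+\bar b)=n+xy,\qquad \ell(1+\bar b)^2=n+2xy+y,\\
\lambda\bar b=m,\qquad x(1-\lambda+\lambda\bar b)=\lambda .
\end{gathered}
\end{equation}
Put $\pi(X)=\lambda X/(1-\lambda+\lambda X)$ for $X\geq0$, and $\bar\pi=\pi(1+\bar b)<1$. Then
\begin{equation}\label{id2}
\ell\bar\pi=n\lambda,\qquad \Delta^2=\ell\bar\pi^2-n\lambda^2\leq\ell .
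\end{equation}

\begin{lemma}\label{corner}
Assume $\ell\geq1$ and let $\ba=\ex_n(xy,y)$. Then
\[
\Delta^2-3\leq\sigma^2(\ba)\leq\Delta^2+1,\qquad G(\ba)\geq\frac1{30\,(1+\Delta)W_*}.
\]
\end{lemma}

\noindent\emph{Proof.} Let $L=\lfloor\ell\rfloor\in[1,n-1]$, $X_i=1+a_i$ and $\pi_i=\pi(X_i)$. Then $Y:=Y_{\ba}=\sum(\pi_i-\lambda)\eta_i$. We have $X_i=0$ for $i>L+1$, and by (\ref{id}), $\sum X_i=\ell(1+\bar b)$ and $\sum X_i^2=\ell(1+\bar b)^2$.

The function $\pi(X)/X$ is convex. Jensen's inequality with weights proportional to $X_i$ gives $\sum\pi_i\geq\ell\bar\pi$. The function $u\mapsto\pi(\sqrt u)^2$ is increasing and concave, so $\sum\pi_i^2\leq(L+1)\bar\pi^2$. By the Cauchy--Schwarz inequality, these two bounds imply
\[
\sum\pi_i\leq(L+1)\bar\pi,\qquad \sum\pi_i^2\geq\frac{\ell^2\bar\pi^2}{L+1}\geq(\ell-1)\bar\pi^2.
\]
Thus $0\leq\EE Y\leq1$ and $|\sum\pi_i^2-\ell\bar\pi^2|\leq1$. Since $\sigma^2(\ba)=\sum\pi_i^2-n\lambda^2-2\lambda\EE Y$, the first claim follows from (\ref{id2}).

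Next, $X_i\leq(\ell/L)(1+\bar b)$, so $\pi_i\leq\ell\bar\pi/L=n\lambda/L$. The representation of uniform order statistics by exponential variables gives
\[
\PP(Y\leq\lambda\eta_0)\geq\PP\Big(\sum_{i=1}^{L+1}\eta_i\leq\frac Ln\sum_{i=0}^n\eta_i\Big)=\PP\big(\mathrm{Bin}(n,L/n)\geq L+1\big)\geq\frac14 .
\]
For the last step, let $\theta\downarrow L/n$ in the inequality $\PP(\mathrm{Bin}(n,\theta)\geq n\theta)>1/4$, which Greenberg and Mohri \cite{GM14} proved for $\theta>1/n$.

Put $\delta=e\,\EE\omega(Y)$ and $I=[\lambda-1,\lambda]$. Since $\omega\geq1/e$ on $I$, we have $\PP(Y\in I)\leq\delta$. Moreover,
\[
\min\{1,e^{-t/\lambda}\}\leq\mathbf 1_{\{t<\lambda-1\}}+e\,\omega(t),
\]
and taking expectations at $t=Y$ gives $\PP(Y<\lambda-1)\geq1/4-\delta$. As $\EE Y\geq0$, (\ref{lc}) gives $\PP(Y>\lambda)\geq1/e-\delta$. Integrating the last inequality of (\ref{lc}) over $I$, we get
\[
\delta\geq\frac{1/4-\delta}{\sqrt3\,\sigma(\ba)},\qquad\text{that is,}\qquad \EE\omega(Y)\geq\frac1{4e(1+\sqrt3\,\sigma(\ba))}.
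\]
The second claim now follows from Lemma \ref{tilt}, because $\sigma(\ba)\leq1+\Delta$ and $4e(1+\sqrt3)<30$. \hfill$\Box$

\medskip
The last lemma says that $W(\ex_n(s,v))$ is almost convex in $s$, and that $\sigma^2$ changes slowly in comparison.

\begin{lemma}\label{reg}
Let $0<s_-<\sqrt{nv}$ and $\ell_n(s_-,v)\geq1$. On $[s_-,\sqrt{nv}]$ put $w(s)=W(\ex_n(s,v))$ and $\sigma^2(s)=\sigma^2(\ex_n(s,v))$. Then $w$ is continuous, increasing, and smooth outside a finite set. For $s_1<s_2$,
\begin{align}
|\sigma^2(s_2)-\sigma^2(s_1)|&\leq6\log\big(w(s_2)/w(s_1)\big),\label{reg1}\\
w'(s_2)&\geq0.9\,w'(s_1),\label{reg2}
\end{align}
where in (\ref{reg2}) both points lie outside that finite set.
\end{lemma}

\noindent\emph{Proof.} The function $\ell_n(s,v)$ is strictly increasing in $s$. The conditions $L<\ell_n(s,v)<L+1$ therefore cut the interval into finitely many cells. In each cell $b>0$ and
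\[
\dot c=\frac b{b-c},\qquad L\dot b=-\frac c{b-c}.
\]
Across a full cell, $c$ increases from $-1$ until it meets $b$. Put $p=\lambda b/(1+\lambda b)$ and $q=\lambda c/(1+\lambda c)$. Then $0<p<1$, $q\leq p$ and $(1-\lambda)(1-q)\leq1$. Differentiation gives
\begin{align}
w'&=\lambda(1-pq)\,w=\lambda\big(1+\lambda(b+c)\big)(1+\lambda b)^{L-1}(1-\lambda)^{n-L-1}>0,\label{wp}\\
(\sigma^2)'&=2\lambda(1-\lambda)^2pq\,\big[(1-p)^2+(1-p)(1-q)+(1-q)^2\big].\nonumber
\end{align}
Hence
\[
|(\sigma^2)'|\leq6\lambda|pq|(1-\lambda)^2(1-q)^2\leq6\lambda(1-pq).
\]
The second inequality follows from $|pq|\leq1-pq$ if $q\leq0$, and from $1-q\leq1-pq$ if $q>0$. This proves (\ref{reg1}).

We first prove (\ref{reg2}) within one cell. Where $c\leq0$, both $b$ and $c$ are nondecreasing, and so is $w'$. Where $c>0$, put $u=c/b$. Then $\dot u\geq1/(b-c)$, $Lb-c\geq(L-1)b$ and $1+\lambda(b+c)\leq(1+u)(1+\lambda b)$. Therefore
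\begin{align*}
(\log w')'&=\frac{\lambda}{L(b-c)}\bigg[\frac{Lb-c}{1+\lambda(b+c)}-\frac{(L-1)c}{1+\lambda b}\bigg]\\
&\geq\frac{(L-1)\,p}{L(b-c)}\Big(\frac1{1+u}-u\Big)\geq-\Big(u-\frac1{1+u}\Big)_+\dot u .
\end{align*}
Since $\int_0^1(u-\frac1{1+u})_+\,du=0.097\ldots$ and $e^{-0.1}>0.9$, the claim holds within a cell.

Now let $s_1$ and $s_2$ lie in different cells, and let $t$ be the left endpoint of the cell of $s_2$. If $c(s_1)<0$, move $s_1$ to the right until $c=0$, which does not decrease $w'(s_1)$. So we may assume $c(s_1)\geq0$. As $c(t+)=-1$, the first formula in (\ref{wp}) gives
\[
w'(s_1)\leq\lambda w(s_1)\leq\lambda w(t)\leq w'(t+)\leq w'(s_2)/0.9 .
\]
This proves (\ref{reg2}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

The lower bound follows from Lemma \ref{race}. For the upper bound, let $f$ and $h$ be as in Lemma \ref{step}. Call a triple $(j,s',v')$ \emph{active} if $s'>0$ and $s'^2\leq jv'$, and define
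\[
U(j,s',v')=\begin{cases}K_{\ex_j(s',v')}h(0)&\text{if the triple is active},\\ h(0)&\text{if }s'\leq0\leq v',\\ 0&\text{otherwise.}\end{cases}
\]
We claim that for an active triple and every $\xi\geq-1$,
\begin{equation}\label{bell}
U(j-1,s'-\xi,v'-\xi^2)\leq U(j,s',v')+\xi\,DK_{\ex_j(s',v')}h(0).
\end{equation}
If the new triple is active, this is Lemma \ref{step}. If it falls under the third line of the definition, this is (\ref{pos1}) with $r=0$. In the remaining case $s'\leq\xi\leq\sqrt{v'}$. The right-hand side of (\ref{bell}) is nondecreasing in $\xi$. By Lemma \ref{step}, its value at $\xi=s'$ is at least $K_{\ex_{j-1}(0,v'-s'^2)}h(0)$. This is at least $h(0)$ by Jensen's inequality, since $h$ is convex and the coordinates sum to zero. So (\ref{bell}) holds.

Let $\tau\leq n$ be the first $k$ for which $(n-k,s-S_k,v-[S]_k)$ is not active. Before $\tau$ these triples stay in a bounded set, so the coefficient of $\xi$ in (\ref{bell}) is bounded. Hence $U(n-k,s-S_k,v-[S]_k)$, stopped at $\tau$, is a nonnegative supermartingale.

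On the event defining $V_n(s,v)$, the Cauchy--Schwarz inequality shows that the triple stays active until $S$ first reaches $[s,\infty)$. The stopped value is then $h(0)\geq f(0)$. Writing $\ba=\ex_n(s,v)$ and $Z=\eta_0-\sum a_i\eta_i$, we obtain
\[
f(0)\,V_n(s,v)\leq K_{\ba}h(0)=\EE f(Z).
\]
By Gaussian smoothing and dominated convergence, this extends to $f(z)=(z+t)_+^2$ with $t>0$.

Some $a_i$ is positive, so $Z$ has a positive continuous density on $\mathbb R$. Its tail is log-concave and equals $G(\ba)$ at $0$. Thus there is $r>0$ with $\PP(Z\geq z)\leq G(\ba)e^{-rz}$ for all real $z$, and
\[
V_n(s,v)\leq\frac{1}{t^2}\int_{-t}^\infty2(z+t)\,G(\ba)e^{-rz}\,dz=\frac{2e^{rt}}{r^2t^2}\,G(\ba).
\]
The choice $t=2/r$ gives (\ref{bentkus}).

If $L=\ell_n(s,v)$ is an integer, then $L$ coordinates of $\ba$ equal $b=(s+v)/(n+s)$ and the others equal $-1$. So $G(\ba)$ is the probability that the $L$th smallest of $n$ independent uniform variables on $[0,1]$ is at most $1/(1+b)$. This is (\ref{binom}). \hfill$\Box$

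\subsection{Proof of Theorem \ref{th2}}

\emph{Step 1: $P_n^*(x,y)\leq1/W_*$.} Keep $\lambda$ as in (\ref{par}). We show that the continuous function $u\mapsto W(\ex_n(xu,u))$ increases on $[y,n/x^2]$. This is clear where $\ell_n(xu,u)<1$, and $\ell_n(xu,u)$ is an integer for only finitely many $u$. Elsewhere, (\ref{der}) gives
\[
\frac d{du}\log W\big(\ex_n(xu,u)\big)=\lambda\,\frac{x\big(1+\lambda(b+c)\big)-\lambda/2}{(1+\lambda b)(1+\lambda c)} .
\]
From $\sum(1+a_i)^2\leq(1+b)\sum(1+a_i)$ we get $b\geq(1+x)u/(n+xu)\geq\bar b$. By (\ref{id}), $x(1+\lambda(b+c))\geq\lambda$, so the derivative is positive.

Suppose $S_k\geq x\max\{[S]_k,y\}$, and put $u=S_k/x$. Then $(\xi_1,\dots,\xi_k,0,\dots,0)$ lies in $\mathcal K_n(xu,u)$, and $y\leq u\leq n/x^2$. By Lemma \ref{red},
\[
\prod_{i=1}^k(1+\lambda\xi_i)\geq W\big(\ex_n(xu,u)\big)\geq W_* .
\]
The product is a nonnegative martingale with mean $1$, so the maximal inequality completes this step.

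\medskip
\emph{Step 2: $P_n^*(x,y)\leq30/(\Delta W_*)$ when $\Delta>30$.} Put $s_*=xy$. By (\ref{id2}), $\ell>900$, and so $\ell_n(s_*/2,y)\geq\ell/4>1$. We apply Lemma \ref{reg} with $v=y$ and $s_-=s_*/2$. Let
\[
\rho(s)=\frac{w(s)}{W_*},\qquad d=s_*\sup_{s_*/2<s<s_*}\rho'(s).
\]
By the definition of $d$ and by (\ref{reg2}),
\begin{equation}\label{rho}
\rho(s)\geq\begin{cases}1+d\,(s/s_*-1),& s_*/2\leq s\leq s_*,\\ 1+0.9\,d\,(s/s_*-1),& s_*\leq s\leq\sqrt{ny}.\end{cases}
\end{equation}
By (\ref{wp}), $w'/w\geq\lambda/(1+\lambda b)$. At $s_*$ we have $1+b\leq(\ell/\lfloor\ell\rfloor)(1+\bar b)\leq2(1+\bar b)$, and hence $1+\lambda b\leq2(1+m)$. Therefore
\[
d\geq\frac{\lambda xy}{2(1+m)}=\frac{x^2y}{2(1+x)}\geq\frac{\Delta^2}2>1 .
\]

For $j\geq0$ define
\begin{align*}
y_j&=y\exp\Big\{\frac{2\big((3/2)^j-1\big)}{d}\Big\},\\
s_j&=xy_j\sqrt{\frac{y}{y_{j+1}}}=s_*\exp\Big\{\frac{\frac12(3/2)^j-1}{d}\Big\}.
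\end{align*}
If $S_k\geq x\max\{[S]_k,y\}$, then $S_k\geq xy_j$ and $[S]_k\leq y_{j+1}$ for some $j$. The martingale $\sqrt{y/y_{j+1}}\,S$ also belongs to $\mathcal M_n$. By Theorem \ref{th3} and Lemma \ref{tilt},
\begin{equation}\label{sum}
P_n^*(x,y)\leq\sum_{j\geq0}V_n(s_j,y)\leq\frac{e^2}{2W_*}\sum_{j:\ s_j\leq\sqrt{ny}}\frac{\min\{1,1/\sigma(s_j)\}}{\rho(s_j)}.
\end{equation}
Here $s_j\geq s_*/2$, because $d>1$ and $e^t\geq1+t$. The latter inequality and (\ref{rho}) also give
\[
\rho(s_j)\geq\rho_j:=0.45\,(3/2)^j .
\]

If $\rho(s_j)\leq\Delta^2$, then $|\log\rho(s_j)|\leq2\log\Delta$. In that case Lemma \ref{corner}, (\ref{reg1}) and $\Delta>30$ yield
\[
\sigma^2(s_j)\geq\Delta^2-3-12\log\Delta\geq0.95\,\Delta^2 .
\]
If $\rho(s_j)>\Delta^2$, then $1/\rho(s_j)\leq\min\{\Delta^{-2},\rho_j^{-1}\}$. So the $j$th term of the last sum in (\ref{sum}) is always at most
\[
\frac{1}{\sqrt{0.95}\,\Delta\,\rho_j}+\min\{\Delta^{-2},\rho_j^{-1}\}.
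\]
We have $\sum\rho_j^{-1}=20/3$. At most $3+5\log\Delta$ indices satisfy $\rho_j<\Delta^2$, so
\[
\sum_{j\geq0}\min\{\Delta^{-2},\rho_j^{-1}\}\leq\frac{6+5\log\Delta}{\Delta^2}\leq\frac1\Delta .
\]
Since $\frac{e^2}{2}\big(\frac{20}{3\sqrt{0.95}}+1\big)<30$, this completes the step. Steps 1 and 2 prove (\ref{upper}).

\medskip
\emph{Step 3: the remaining bounds.} If $\ell\geq1$, then $\ex_n(xy,y)$ has sum $xy$ and sum of squares exactly $y$. So (\ref{lower}) follows from Lemmas \ref{race} and \ref{corner}.

The condition $\ell<1$ is equivalent to $y>(xy+n-1)^2+n-1$. In this case put $r=\sqrt{y-n+1}>xy+n-1$. Since $1+\xi_i\geq0$, we have $[S]_n\leq(S_n+n-1)^2+n-1$. The event in (\ref{fw1}) therefore implies $n+S_n\geq1+r$, and Markov's inequality gives the upper bound in (\ref{degenerate}).

The vector $\ba=(r,-1,\dots,-1)$ has sum at least $xy$ and sum of squares $y$. By Lemma \ref{race} and $n\leq1+r$,
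\[
P_n(x,y)\geq G(\ba)=1-\Big(\frac r{1+r}\Big)^n\geq1-e^{-n/(1+r)}\geq\frac{(1-e^{-1})\,n}{1+r}.
\]
This proves (\ref{degenerate}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

Fix $x$ and let $0\leq y<n/x^2$. By (\ref{id}), the measure $\nu_y=\ell\,\delta_{\bar b}+(n-\ell)\,\delta_{-1}$ has mass $n$, first moment $xy$ and second moment $y$. Also $\ell\bar b/(1+\lambda\bar b)=(n-\ell)/(1-\lambda)$, so by concavity
\begin{equation}\label{var}
H_n(x,y)=\int\log(1+\lambda t)\,d\nu_y(t)=\max_{0\leq\mu<1}\int\log(1+\mu t)\,d\nu_y(t).
\end{equation}
For $y>0$ the maximizer is unique.

Let $Q_y(t)=\gamma+\alpha t-\beta t^2$ be the quadratic that agrees with $\log(1+\lambda t)$ at $-1$ and is tangent to it at $\bar b$. The logarithm is strictly concave, so $\beta>0$ and $\alpha\geq Q_y'(\bar b)>0$. Its third derivative is positive, so the interpolation remainder formula gives
\begin{equation}\label{minor}
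\log(1+\lambda t)\geq Q_y(t),\qquad t\geq-1 .
\end{equation}
Summing (\ref{minor}) over the coordinates of $\ex_n(xy,y)$, we get
\[
\log W_*\geq n\gamma+\alpha xy-\beta y=\int Q_y\,d\nu_y=H_n(x,y).
\]
Together with (\ref{upper}), this proves (\ref{main}). Inequality (\ref{events}) is an inclusion of events.

If $\ell$ is an integer, then $\nu_y$ is the counting measure of the coordinates, and $W_*=e^{H_n(x,y)}$. If $L=\lfloor\ell\rfloor\geq1$, the first $L+1$ coordinates have mean at most $\bar b$. The arithmetic-geometric mean inequality then gives $W_*\leq(1+m)^{L+1}(1-\lambda)^{n-L-1}$, which completes the proof of (\ref{WH}).

By (\ref{var}) and (\ref{minor}), for all $0\leq u<n/x^2$,
\[
H_n(x,u)\geq\int Q_y\,d\nu_u=n\gamma+(\alpha x-\beta)u,
\]
with equality at $u=y$. So the right-hand side equals $\Lambda_y(u)$ for $y>0$, and by continuity for $y=0$ too. For $y=0$ we have $\lambda=x/(1+x)$ and $Q_0(t)=\lambda t+(\lambda+\log(1-\lambda))t^2$, whence $\Lambda_0(u)=(x-\log(1+x))u$. This proves the first inequality in (\ref{compare}). It is strict because $x/(1+x)$ is not the maximizer in (\ref{var}) when $y>0$.

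For the second inequality, write $H_n(x,y)=n\,k(m)$, where
\begin{equation}\label{kl}
k(t)=\frac{1+t}{1+\bar b}\log(1+t)+\frac{\bar b-t}{1+\bar b}\log\Big(1-\frac t{\bar b}\Big).
\end{equation}
We have $k(0)=k'(0)=0$ and $1/k''(t)=(1+t)(\bar b-t)\leq\bar b+(\bar b-1)t$. By Jensen's inequality,
\[
k(m)=\int_0^m(m-t)k''(t)\,dt\geq\frac{m^2}{2\big(\bar b+(\bar b-1)m/3\big)}.
\]
The claim follows from $\bar b+(\bar b-1)m=y/n$ and $\bar b-1=(y-n)/(n+xy)$.

Finally, (\ref{minor}) and $\alpha>0$ show that $\prod_{i=1}^n(1+\lambda\xi_i)\geq e^{\Lambda_y([S]_n)}$ on $A$. Hence $\EE[e^{\Lambda_y([S]_n)}\mathbf 1_A]\leq1$. By H\"older's inequality, used as in \cite{BT08,FW18},
\[
\PP(A)\leq\Big(\EE\big[e^{\Lambda_y([S]_n)}\mathbf 1_A\big]\Big)^{1-1/p}\Big(\EE\big[e^{-(p-1)\Lambda_y([S]_n)}\mathbf 1_A\big]\Big)^{1/p},
\]
which gives (\ref{holder}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

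The upper bound follows from (\ref{main}) with $y=nu$. With this choice, $\ell/n\in(0,1)$ and $\bar b$ do not depend on $n$, and $y-n+\ell=\ell\bar b^2$. Put $j=\lceil\ell\rceil$ and $b_n=\sqrt{(y-n+j)/j}$, so that $b_n\to\bar b$.

Let the $\xi_i$ be i.i.d.\ and centered, with values in $\{-1,b_n\}$. If exactly $j$ of them equal $b_n$, then $[S]_n=y$ and
\[
S_n=\sqrt{j(y-n+j)}-n+j\geq\ell\bar b-n+\ell=xy .
\]
This event has probability $\binom njb_n^{n-j}(1+b_n)^{-n}$. By Stirling's formula and (\ref{kl}), that probability is $\exp\{-nH_1(x,u)+o(n)\}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th5}}

On the event in question, $rM^{(j-1)/N}\leq\sqrt{[S]_n}\leq rM^{j/N}$ for some $j\in\{1,\dots,N\}$. The martingale $S'=M^{-j/N}S$ belongs to $\mathcal M_n$, and it then satisfies $S_n'\geq zrM^{-1/N}$ and $[S']_n\leq r^2$. Since $z<\sqrt n$, Theorem \ref{th3} applies to each $j$, and summing over $j$ gives the bound. The last assertion follows from Lemma \ref{race} with $\ba=\ex_n(zr,r^2)$. \hfill$\Box$

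\end{document}
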